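\documentclass[12pt, a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm, amsmath, amssymb, algorithm, algpseudocode}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{rem}[lem]{Remark}

\title{Testing Efficiency in the Roommates Problem:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that the iterative biconnected component decomposition algorithm decides whether a roommates matching is efficient under strict preferences. We also show that the order of its removals does not affect its result, and that with a suitable order it runs in $O(n^2)$ time.
\end{abstract}

\section{Introduction}
In the roommates problem of \citet{gale1962}, each of $n$ agents ranks the others as possible partners. A matching is efficient if no rearrangement helps some agent without hurting another. This paper is about testing that property when preferences are strict, agents may be single, and an agent may currently have a partner whom she finds unacceptable.

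The algorithm of \citet{aziz2013} takes $O(n^3)$ time. \citet{abraham2004} give a linear-time test when all partners are mutually acceptable, and \citet{morrill2010} treats the case in which nobody is single. \citet{kuwahara2025} extends Morrill's algorithm to the general case and states an $O(n^2)$ bound. The proof there converts Pareto improvements into alternating paths and cycles, and then converts these into cycles of a modified graph, each time by a case analysis. For the main graph-theoretic step and for the running time, it refers to Morrill.\footnote{Our account of \citet{morrill2010} follows \citet{kuwahara2025}. A later version of the latter paper \citep{kuwahara2026} uses a different algorithm, which allows ties and takes $O(n^{5/2})$ time.}

We prove correctness in three short steps. First, we translate Pareto improvements directly into perfect matchings, so that no alternating paths are needed. Second, we obtain the main graph-theoretic step from the fact that a matrix with zero row sums is singular. Third, we identify the graph at which the algorithm stops. This graph does not depend on the order of the removals, and we use that freedom to prove the $O(n^2)$ bound. The bound does depend on the implementation: recomputing all blocks from scratch in every round can take $\Omega(n^3)$ time (Remark~\ref{rem:cubic}). Apart from elementary facts about blocks, we rely only on Cayley's Pfaffian identity and depth-first search.

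The statement proved in the second step is a theorem of \citet{kotzig1959}. Its short proofs use a minimal counterexample \citep{nenashev2014} or pass through results on colored graphs \citep{yeo1997, diguardia2026}. Ours needs no induction and no cases. We have not seen it in print, but its ingredients are known. \citet{tutte1947} studied matchings through skew-symmetric matrices, \citet{ima2010} relate their nonsingularity to unique perfect matchings, and \citet{detiliere2014} studies Pfaffian minors when the row sums vanish. The doubling technique behind our time bound is due to \citet{henzinger1999}, and Lemma~\ref{lem:cut} is an undirected version of the search in \citet{henzinger2015}. A different quadratic test follows by combining Lemma~\ref{lem:efficiency} with the linear-time test for a unique perfect matching of \citet{gabow2001}, which rests on the blossom algorithm. We do not use that result.

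\section{Preliminaries}
Let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a strict linear order $\succ_i$ on $N$, in which $i$ itself stands for being alone. We write $j\succeq_i k$ if $j\succ_i k$ or $j=k$. A \emph{matching} is an involution $\mu$ of $N$. Agent $i$ is \emph{single} if $\mu(i)=i$, and otherwise $\{i,\mu(i)\}$ is a \emph{pair} of $\mu$. A matching $\nu\neq\mu$ \emph{Pareto dominates} $\mu$ if $\nu(i)\succeq_i\mu(i)$ for every $i$, and $\mu$ is \emph{efficient} if there is no such $\nu$. A pair of $\mu$ is \emph{irrational} if both of its members would rather be alone.

Fix a matching $\mu$. The vertices of the \emph{modified graph} $G'$ are the agents, together with a \emph{virtual vertex} $i+n$ for each single agent $i$. Let $T$ consist of the virtual vertices and the agents $i$ with $i\succ_i\mu(i)$. Two distinct vertices are joined by one edge if at least one of the following holds:
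\begin{itemize}
    \item[(E1)] they are agents $i,j$ with $j\succeq_i\mu(i)$ and $i\succeq_j\mu(j)$;
    \item[(E2)] they are a single agent $i$ and the virtual vertex $i+n$;
    \item[(E3)] both belong to $T$.
\end{itemize}
The pairs of $\mu$ and the edges in (E2) are called \emph{special}. They form a \emph{perfect matching} $M$ of $G'$, that is, a set of edges covering each vertex exactly once. An edge in (E1) is either a pair of $\mu$ or a strict improvement for both agents, so $G'$ is exactly the modified graph of \citet{kuwahara2025}.

A graph $H$ is \emph{2-connected} if it has at least three vertices and $H-c$ is connected for every vertex $c$. Every edge of such a graph lies on a cycle. In a graph $H$ without isolated vertices, a \emph{block} is a maximal subgraph that is either 2-connected or a single edge; in the latter case it is \emph{trivial}. Every edge lies in exactly one block. Two edges $\{c,u\}$ and $\{c,v\}$ lie in the same block if and only if $u$ and $v$ are in the same component of $H-c$.

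\section{Algorithm}
We begin by expressing efficiency in terms of $G'$.

\begin{lem}\label{lem:efficiency}
Suppose that $\mu$ has no irrational pair. Then $\mu$ is efficient if and only if $M$ is the only perfect matching of $G'$.
\end{lem}
\begin{proof}
Let $\nu$ Pareto dominate $\mu$. Take the pairs of $\nu$, which satisfy (E1), and the edge $\{i,i+n\}$ for each $i$ who is single in both matchings. A vertex left uncovered is either virtual or an agent who is single in $\nu$ but not in $\mu$, so it belongs to $T$. The number of these vertices is even, because $G'$ has an even number of vertices. Pairing them arbitrarily by (E3) completes a perfect matching $M'$. If $M'=M$, then every pair of $\nu$ is a pair of $\mu$. Thus $\nu$ arises by dissolving one or more pairs of $\mu$, and these pairs are irrational. Hence $M'\neq M$.

Conversely, let $M'\neq M$ be a perfect matching. Let $\nu$ be the matching whose pairs are the edges of $M'$ that satisfy (E1). An agent $i$ who is single in $\nu$ is covered in $M'$ by an edge from (E2) or (E3), so $i\succeq_i\mu(i)$. Thus nobody is worse off in $\nu$. If $\nu=\mu$, then $M'$ contains every pair of $\mu$. It also contains $\{i,i+n\}$ for every single $i$, because $i\notin T$. This gives $M'=M$, a contradiction. Hence $\nu$ Pareto dominates $\mu$.
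\end{proof}

The next lemma uses the identity of \citet{cayley1849}: a real skew-symmetric matrix $A=(a_{uv})$ of even order satisfies
\begin{equation}\label{eq:cayley}
    \det A=\Bigl(\sum_{P}\pm\prod_{\{u,v\}\in P,\ u<v}a_{uv}\Bigr)^{2},
\end{equation}
where $P$ ranges over the partitions of the index set into pairs, and each sign depends only on $P$.

\begin{lem}[Kotzig]\label{lem:kotzig}
Let $F$ be a perfect matching of a nonempty graph $K$. If every edge of $F$ lies on a cycle, then $K$ has another perfect matching.
\end{lem}
\begin{proof}
Write $F=\{e_1,\dots,e_r\}$. For each $t$, choose a cycle through $e_t$ and orient it. Let $A_t$ be the matrix, indexed by the vertices of $K$, with $1$ at $(u,v)$ and $-1$ at $(v,u)$ for each step $u\to v$ of this cycle, and $0$ elsewhere. Put
\[
    A=\sum_{t=1}^{r}2^{t}A_t .
\]
Each $A_t$ is skew-symmetric with zero row sums. The same holds for $A$, so $\det A=0$. The entry of $A$ at an edge of $F$ is a nonempty signed sum of distinct powers of two, and is therefore nonzero. So the term $P=F$ in \eqref{eq:cayley} is nonzero, and some other term must be nonzero as well. Since $A$ vanishes outside the edges of $K$, that term comes from another perfect matching of $K$.
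\end{proof}

We now turn to the algorithm, which works on a subgraph $H$ of $G'$ containing $M$. A \emph{removal} takes a block $B$ of $H$ and a vertex $i$ of $B$ whose special edge is not in $B$, and deletes the edges of $B$ at $i$. A removal is available exactly when some vertex lies in more than one block.

\begin{algorithm}[H]
\caption{Iterative biconnected component decomposition}
\label{alg:main}
\begin{algorithmic}[1]
    \State \textbf{if} $\mu$ has an irrational pair \textbf{then return} \texttt{false}
    \State $H\gets G'$
    \While{some vertex lies in more than one block of $H$}
        \State Perform one or more of the removals available in $H$, simultaneously
    \EndWhile
    \State \Return \texttt{true} if every block of $H$ is trivial, and \texttt{false} otherwise
\end{algorithmic}
\end{algorithm}

Performing all available removals in every round gives the algorithm as written in \citet{kuwahara2025}.\footnote{The stopping test there asks that all vertices belong to a single block. This must mean one block for each vertex, since otherwise the algorithm would never stop on a graph consisting of two disjoint edges.} Every removal deletes at least one edge and no special edge, so the loop ends. To describe its result, call a subgraph of $G'$ a \emph{core} if it is 2-connected and contains the special edge of each of its vertices.

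\begin{lem}\label{lem:final}
However the removals are chosen, the final graph $H$ is the union of $M$ and all cores. It has a non-trivial block if and only if a core exists.
\end{lem}
\begin{proof}
A core contained in $H$ lies within one block $B$. None of its vertices can be removed from $B$, since their special edges are in $B$. Thus every core survives every round, and it ends inside a non-trivial block. Conversely, at the end each vertex lies in just one block, which must contain its special edge. So each final block is a special edge or a core.
\end{proof}

These three lemmas yield the main theorem.

\begin{thm}\label{thm:main}
However the removals are chosen, Algorithm~\ref{alg:main} returns \texttt{true} if and only if $\mu$ is efficient.
\end{thm}
\begin{proof}
Dissolving an irrational pair is a Pareto improvement, so assume that there is no such pair. By Lemmas~\ref{lem:efficiency} and~\ref{lem:final}, it suffices to show that $G'$ has a perfect matching $M'\neq M$ if and only if it has a core. Given $M'$, the symmetric difference of $M$ and $M'$ consists of cycles that alternate between them, and any such cycle is a core. Given a core $K$, its special edges form a perfect matching of $K$, and each lies on a cycle of $K$. Lemma~\ref{lem:kotzig} gives another perfect matching of $K$. Adding the special edges outside $K$ gives $M'$.
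\end{proof}

It remains to bound the running time. Given a graph $J$ with at least three vertices, depth-first search takes linear time to confirm that $J$ is 2-connected or to find a vertex $c$ such that $J-c$ is disconnected \citep{tarjan1972}. If $c$ cuts off only a few vertices, then those vertices have small degree, and a cut can be found without reading the whole graph.

\begin{lem}\label{lem:cut}
Let $J$ be a simple graph with $s\geq3$ vertices, stored as adjacency lists. There is a procedure that either confirms in $O(s^2)$ time that $J$ is 2-connected, or partitions the vertices into nonempty sets $X$, $Y$, $\{c\}$, with no edge between $X$ and $Y$, in $O(|X||Y|)$ time.
\end{lem}
\begin{proof}
For $d\geq1$, call a vertex \emph{heavy} if its degree in $J$ exceeds $d$. Form $J_d$ by replacing all edges between heavy vertices with one cycle through the heavy vertices (one edge if there are two, and nothing if there are fewer). We can build and search $J_d$ in $O(ds)$ time, reading at most $d+1$ entries of each list. Do so for $d=1,2,4,\dots$, and stop once some $J_d-c$ is disconnected or a value $d\geq s$ has been tried. The total time is $O(ds)$ for the last value of $d$, and $d<2s$. If no $c$ is found, then $J=J_d$ is 2-connected.

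Otherwise, let $X$ be the vertex set of one component of $J_d-c$, and let $Y$ consist of its other vertices. The heavy vertices other than $c$ are connected in $J_d-c$, so they lie on the same side. Hence $J$ also has no edge between $X$ and $Y$. If $|X|\leq d/2$, then every vertex of $X$ has degree at most $d/2$ in $J$, and so has the same neighbors in $J_{d/2}$ as in $J$. Then $J_{d/2}-c$ is disconnected, and we would have stopped earlier. The same applies to $Y$. Thus both sets have more than $d/2$ vertices. The larger has at least $s/3$, so $ds\leq6|X||Y|$.
\end{proof}

\begin{thm}\label{thm:time}
With a suitable choice of removals, Algorithm~\ref{alg:main} runs in $O(n^2)$ time.
\end{thm}
\begin{proof}
The graph $G'$ has at most $2n$ vertices, so tabulating the ranks, checking for irrational pairs and building $G'$ take $O(n^2)$ time. We use doubly linked adjacency lists, with pointers between the two copies of each edge.

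We maintain a partition of the vertices such that no edge of $H$ joins two parts, starting with a single part. Apply Lemma~\ref{lem:cut} to the subgraph induced by an unfinished part $S$ with more than two vertices. If this subgraph is 2-connected, declare $S$ finished. Otherwise, name the two sides so that the special edge of $c$ leads into $Y$. Delete the edges from $c$ to $X$, and replace $S$ by $X$ and $Y\cup\{c\}$. This takes $O(|S|)$ further time, which is $O(|X||Y|)$. Since $X$ is a union of components of $H-c$, the deleted edges, if any, are precisely the edges at $c$ of some blocks that do not contain the special edge of $c$. Their deletion is therefore a round of the algorithm. Eventually every part induces a special edge or a 2-connected graph. The parts are then the blocks, and the loop has ended.

Charge the cost of splitting $S$ to the vertex pairs with one member in $X$ and one in $Y$. Charge the cost of finishing $S$ to the vertex pairs within $S$. Each of the $O(n^2)$ vertex pairs is charged at most once, by a constant amount.
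\end{proof}

\begin{rem}\label{rem:cubic}
By Lemma~\ref{lem:final}, this implementation reaches the same final graph as the one that recomputes all blocks by a full depth-first search and performs all removals in each round. The latter, however, is not quadratic. Let $n=2k$ and $\mu(a_i)=b_i$ for $i=1,\dots,k$. Let $a_i$ rank exactly $b_{i+1},\dots,b_k$ above $b_i$, and let $b_j$ rank exactly $a_1,\dots,a_{j-1}$ above $a_j$. The edges of $G'$ are then $\{a_i,b_j\}$ for $i\leq j$. For $k\geq3$, the blocks are $\{a_1,b_1\}$, $\{a_k,b_k\}$ and $G'-\{b_1,a_k\}$. The last is 2-connected because the cycles $a_1b_ia_ib_k$ with $1<i<k$ cover its vertices and share an edge. A round removes only $a_1$ and $b_k$ from this block, leaving two isolated edges and the same graph on $k-2$ pairs. Thus $\Omega(n)$ rounds each read $\Omega(n^2)$ edges.
\end{rem}

\begin{thebibliography}{99}

\bibitem[Abraham and Manlove(2004)]{abraham2004}
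Abraham, D. J., \& Manlove, D. F. (2004). \emph{Pareto optimality in the roommates problem} (Technical Report TR-2004-182). Department of Computing Science, University of Glasgow.

\bibitem[Aziz et~al.(2013)]{aziz2013}
Aziz, H., Brandt, F., \& Harrenstein, P. (2013). Pareto optimality in coalition formation. \emph{Games and Economic Behavior}, 82, 562--581.

\bibitem[Cayley(1849)]{cayley1849}
Cayley, A. (1849). Sur les d\'eterminants gauches. \emph{Journal f\"ur die reine und angewandte Mathematik}, 38, 93--96.

\bibitem[de~Tili\`ere(2014)]{detiliere2014}
de Tili\`ere, B. (2014). Principal minors Pfaffian half-tree theorem. \emph{Journal of Combinatorial Theory, Series A}, 124. arXiv:1207.2759.

\bibitem[Di~Guardia et~al.(2026)]{diguardia2026}
Di Guardia, R., Laurent, O., Tortora de Falco, L., \& Vaux Auclair, L. (2026). \emph{Yeo's theorem for locally colored graphs: The path to sequentialization in linear logic}. arXiv:2603.03262.

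\bibitem[Gabow et~al.(2001)]{gabow2001}
Gabow, H. N., Kaplan, H., \& Tarjan, R. E. (2001). Unique maximum matching algorithms. \emph{Journal of Algorithms}, 40(2), 159--183.

\bibitem[Gale and Shapley(1962)]{gale1962}
Gale, D., \& Shapley, L. S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1), 9--15.

\bibitem[Henzinger et~al.(1999)]{henzinger1999}
Henzinger, M., King, V., \& Warnow, T. (1999). Constructing a tree from homeomorphic subtrees, with applications to computational evolutionary biology. \emph{Algorithmica}, 24(1), 1--13.

\bibitem[Henzinger et~al.(2015)]{henzinger2015}
Henzinger, M., Krinninger, S., \& Loitzenbauer, V. (2015). Finding 2-edge and 2-vertex strongly connected components in quadratic time. \emph{Proceedings of ICALP 2015}. arXiv:1412.6466.

\bibitem[IMA-ISU Research Group(2010)]{ima2010}
IMA-ISU Research Group on Minimum Rank. (2010). Minimum rank of skew-symmetric matrices described by a graph. \emph{Linear Algebra and its Applications}, 432, 2457--2472.

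\bibitem[Kotzig(1959)]{kotzig1959}
Kotzig, A. (1959). On the theory of finite graphs with a linear factor II. \emph{Matematicko-Fyzik\'alny \v{C}asopis}, 9(3), 136--159.

\bibitem[Kuwahara(2025)]{kuwahara2025}
Kuwahara, K. (2025). \emph{Efficiency in the roommates problem}. arXiv:2502.16960, 2025 version.

\bibitem[Kuwahara(2026)]{kuwahara2026}
Kuwahara, K. (2026). \emph{Finding a perfect matching with a marked edge}. arXiv:2502.16960, version dated December 29, 2026.

\bibitem[Morrill(2010)]{morrill2010}
Morrill, T. (2010). The roommates problem revisited. \emph{Journal of Economic Theory}, 145(5), 1739--1756.

\bibitem[Nenashev(2014)]{nenashev2014}
Nenashev, G. (2014). \emph{A short proof of Kotzig's theorem}. arXiv:1402.0949.

\bibitem[Tarjan(1972)]{tarjan1972}
Tarjan, R. E. (1972). Depth-first search and linear graph algorithms. \emph{SIAM Journal on Computing}, 1(2), 146--160.

\bibitem[Tutte(1947)]{tutte1947}
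Tutte, W. T. (1947). The factorization of linear graphs. \emph{Journal of the London Mathematical Society}, 22, 107--111.

\bibitem[Yeo(1997)]{yeo1997}
Yeo, A. (1997). A note on alternating cycles in edge-coloured graphs. \emph{Journal of Combinatorial Theory, Series B}, 69, 222--225.

\end{thebibliography}

\end{document}
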